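# A Short Proof of Uniform Convergence for Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

To show that random Fourier features approximate a shift-invariant kernel uniformly, we compare two volumes. A large error at one point makes a certain bounded sample average deviate on a whole ball of fixed radius, while Hoeffding's inequality says that the set of such deviations has small expected volume. This proves the theorem of Rahimi and Recht without a net, a random Lipschitz constant, or a parameter to optimize. The constant improves from 256 to 36, and a few more lines cover the small domains that the original proof excludes. The volume argument also applies to random binning features.

## 1 Introduction

Random Fourier features replace a shift-invariant kernel $k$ on $\mathbb R^d$ with an inner product $\mathbf z(x)'\mathbf z(y)$ built from $D$ random frequencies. The main theorem of Rahimi and Recht [1, Claim 1] says that the replacement is accurate on all of a compact set $\mathcal M$ at once:

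$$\Pr\Big[\sup_{x,y\in\mathcal M}|\mathbf z(x)'\mathbf z(y)-k(x-y)|\ge\epsilon\Big]\le 2^8a^2\exp\Big(-\frac{D\epsilon^2}{4(d+2)}\Big),\qquad a\equiv\frac{\sigma_p\operatorname{diam}(\mathcal M)}{\epsilon},\tag{1}$$

where $\sigma_p^2$ is the second moment of the frequency distribution.

The usual proof controls the error on a net and extends the control using the Lipschitz constant of the error. That constant is random and unbounded, so it needs its own tail estimate. The radius of the net must then be tuned to balance two failure probabilities. The result takes the form (1) only under an extra assumption such as $a\ge1$.

We instead replace each cosine by its maximum over a small ball *before* averaging. The maximum still lies in $[-1,1]$, so it concentrates as well as the cosine does, and the price of the replacement is a deterministic shift of the mean. Only one kind of failure remains, and integrating over the center of the ball bounds its probability $q$. The exponent in (1) then comes from the inequality $q\le q^{2/(d+2)}$.

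Section 3 states the result, Section 4 carries it over to binning features, and Section 5 compares the proof with earlier ones. Complete proofs are in the Appendix.

## 2 Related Work

The simplest earlier proof of (1) that we know is the net argument of [1]. Sutherland and Schneider [2] refined it to give the constant 66 for $a\ge1$, and a textbook version appears in [3]. Its Lipschitz step needs care: Sriperumbudur and Szabó [4, footnote 3] point out that [1] treats the random point of steepest slope as if it were fixed. They obtain the optimal rate in $D$ by a longer route, through McDiarmid's inequality, symmetrization and Dudley's entropy integral.

The ideas we combine are classical. Bounding nearby functions by a common envelope is the bracketing method of Blum [5] and DeHardt [6]. It has been applied to empirical characteristic functions through maximal inequalities [7, 8]. Among analyses of random features, the closest to ours is that of Schellekens and Jacques [9]. They combine a covering with a bound on the mean local oscillation of randomly phased periodic features, and they already obtain a dimension-free exponent from a first moment. Replacing a maximum by an integral, on the grounds that near-maximizers occupy a definite volume, is familiar from Blum and Kalai's analysis of universal portfolios [10]. For small domains we use a variant of Chernoff's bound. Our contribution is to assemble these into a short proof of (1) for all values of its parameters.

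## 3 Random Fourier Features

Let $k$ be a real, continuous, positive definite function on $\mathbb R^d$ with $k(0)=1$. By Bochner's theorem [11], there is a probability distribution $p$ with $k(\Delta)=E_{\omega\sim p}\cos(\omega'\Delta)$. Put $\sigma_p^2=E\|\omega\|^2$, so that $E\|\omega\|\le\sigma_p$. Following [1, Algorithm 1], draw $\omega_1,\dots,\omega_D$ independently from $p$ and set

$$\mathbf z(x)=D^{-1/2}\big[\cos(\omega_1'x)\ \cdots\ \cos(\omega_D'x)\ \ \sin(\omega_1'x)\ \cdots\ \sin(\omega_D'x)\big]'.$$

The error $\mathbf z(x)'\mathbf z(y)-k(x-y)$ equals $f(x-y)$, where

$$f(\Delta)\equiv\frac1D\sum_{j=1}^D\cos(\omega_j'\Delta)-E\cos(\omega'\Delta).$$

The only concentration result we quote is the one that handles a single $\Delta$.

**Theorem 1** (Hoeffding [12]). *If $X_1,\dots,X_n$ are independent copies of a random variable $X$ with values in an interval of length $b$, then $\Pr[\frac1n\sum_jX_j-EX\ge t]\le\exp(-2nt^2/b^2)$ for all $t>0$.*

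It also suffices for all $\Delta$ together.

**Claim 1** (Uniform convergence of Fourier features). *Let $\mathcal M\subset\mathbb R^d$ be compact with diameter $\ell$, let $\epsilon>0$, and put $a=\sigma_p\ell/\epsilon$. The probability $q$ that $\sup_{x,y\in\mathcal M}|\mathbf z(x)'\mathbf z(y)-k(x-y)|\ge\epsilon$ satisfies both*

$$q\le2(1+4a)^d\exp(-D\epsilon^2/8)\tag{2}$$

*and*

$$q\le36\,a^2\exp\Big(-\frac{D\epsilon^2}{4(d+2)}\Big).\tag{3}$$

The proof obtains (2) from the volume comparison, and (3) by taking a root of (2) when $a\ge1/2$. When $a<1/2$, the kernel is nearly constant on the domain and Markov's inequality is enough. The Appendix gives the details.

Inequality (3) implies (1). The theorem in [1] also counts the features needed. By (2), the failure probability is at most $\eta\in(0,1)$ as soon as

$$D\ge\frac8{\epsilon^2}\Big(d\log(1+4a)+\log\frac2\eta\Big).$$

For constant $\eta$, this is the count $D=\Omega(d\epsilon^{-2}\log a)$ of [1], with the logarithm read as usual as $\log\max(a,2)$.

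## 4 Random Binning Features

The volume argument does not require smooth features, so it also covers the second construction of [1]. A random grid is formed by drawing, independently for each coordinate $m$, a pitch $\delta^m>0$ and a shift uniform on $[0,\delta^m]$. The kernel $k(x,y)$ is the probability that $x$ and $y$ share a bin. The estimate $\mathbf z(x)'\mathbf z(y)$ is the fraction of $P$ independent grids in which they do.

**Claim 2.** *Let $\mathcal M\subset\mathbb R^d$ be compact with diameter $\ell$, let $\epsilon>0$, and suppose $E[1/\delta^m]\le\alpha<\infty$ for every $m$. The probability $q$ that $\sup_{x,y\in\mathcal M}|\mathbf z(x)'\mathbf z(y)-k(x,y)|>\epsilon$ satisfies*

$$q\le2(1+4d\alpha\ell/\epsilon)^{2d}\exp(-P\epsilon^2/2).\tag{4}$$

*If $\alpha\ell\ge1$, it also satisfies*

$$q\le5dP\alpha\ell\,\exp\Big(-\frac{P\epsilon^2}{8(d+1)}\Big).\tag{5}$$

The bound in [1, Claim 2], whose proof also assumes $\alpha\ell\ge1$, has $36(L_k/\epsilon)^{1/(d+1)}$ in place of our 5, where $L_k$ is the Lipschitz constant of $k$. It therefore follows from (5) whenever $\epsilon\le L_k$. Some such restriction is necessary, because dilating the domain and the kernel together drives $L_k$ to zero while leaving $q$ and $\alpha\ell$ unchanged.

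## 5 Comparison of Proofs

Table 1 lists what each argument for Fourier features uses. On the range $a\ge1$, where [1] and [2] derive (1), our proof consists of Steps 1 and 2 of the Appendix. Step 3 is needed only outside that range.

| | Net [1, 2] | Chaining [4] | This paper |
|---|---|---|---|
| Geometry | covering numbers | covering numbers at all scales | ratio of two volumes |
| Probability | Hoeffding, and a tail bound for a random Lipschitz constant | McDiarmid, symmetrization, Dudley | Hoeffding if $a\ge\frac12$, Markov if $a<\frac12$ |
| Radius | tuned to balance two terms | integrated over | fixed at $\epsilon/(4\sigma_p)$ |
| Range of (1) | $a\ge1$ | bound has another form | all $a$ |
| Constant in (1) | 256 and 66 | not applicable | 36 |

Table 1: Ingredients and conclusions of three proofs of uniform convergence.

The longer arguments yield refinements beyond (1) that we do not recover. Chaining removes the factor $\log(1/\epsilon)$ from the feature count [4], and Bernstein's inequality gives an exponent that depends on the variance [2].

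## 6 Conclusion

Uniform convergence of random features follows from the pointwise bound, applied to local maxima of the features and integrated over the domain. The argument needs only that a feature is bounded and that its expected oscillation on a small neighborhood is small. Both Fourier and binning features have these properties.

## A Proofs

*Proof of Claim 1.* We may assume $0<\sigma_p\ell<\infty$ and $\epsilon\le2$, since otherwise $q=0$ or the bounds are infinite. By continuity and compactness, failure implies that $sf(\Delta)\ge\epsilon$ for some sign $s=\pm1$ and some $\Delta$ with $\|\Delta\|\le\ell$.

**Step 1: proof of (2).** Let $r=\epsilon/(4\sigma_p)$. For $u\in\mathbb R^d$ and $s=\pm1$, define

$$g_{s,u}(\omega)=\max_{\|v-u\|\le r}s\cos(\omega'v)\ \in[-1,1],$$

which is continuous in $(u,\omega)$. Call $u$ *bad* if $\frac1D\sum_jg_{s,u}(\omega_j)-Eg_{s,u}\ge\epsilon/2$ for at least one sign $s$. By Theorem 1, each fixed $u$ is bad with probability at most $2e^{-D\epsilon^2/8}$.

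Whenever $\|u-\Delta\|\le r$, we have

$$s\cos(\omega'\Delta)\le g_{s,u}(\omega)\le s\cos(\omega'\Delta)+2r\|\omega\|.$$

Using the left inequality for the sample average and the right one for the expectation gives

$$\frac1D\sum_jg_{s,u}(\omega_j)-Eg_{s,u}\ \ge\ sf(\Delta)-2r\sigma_p\ =\ sf(\Delta)-\frac\epsilon2.$$

So on failure, the bad points fill a ball of radius $r$ inside $B_{\ell+r}$, where $B_R$ denotes the ball of radius $R$ about the origin. By Fubini's theorem,

$$q\operatorname{vol}(B_r)\le E\operatorname{vol}\{u\in B_{\ell+r}:u\text{ is bad}\}\le2e^{-D\epsilon^2/8}\operatorname{vol}(B_{\ell+r}).$$

The ratio of the two volumes is $(1+\ell/r)^d=(1+4a)^d$, which proves (2).

**Step 2: proof of (3) for $a\ge1/2$.** Here $2(1+4a)^d\le(6a)^{d+2}$. Since $q\le1$, (2) gives

$$q\le q^{2/(d+2)}\le(6a)^2\exp\Big(-\frac{D\epsilon^2}{4(d+2)}\Big).$$

**Step 3: proof of (3) for $a<1/2$.** Let $Y_j=\min(1,\ell^2\|\omega_j\|^2/4)$, $S=\sum_jY_j$ and $\mu=EY_1$. Then

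$$\mu\le a^2\epsilon^2/4\le a^2\epsilon/2\le\epsilon/8.$$

For $\|\Delta\|\le\ell$ we have $0\le1-\cos(\omega_j'\Delta)\le2Y_j$, and hence $-2S/D\le f(\Delta)\le2\mu<\epsilon$. Failure therefore forces $S\ge t\equiv D\epsilon/2$. Apply Markov's inequality to $Se^S$, using independence and the bounds $e^y\le1+2y\le3$ on $[0,1]$:

$$q\le\frac{E[Se^S]}{te^t}=\frac{D\,E[Y_1e^{Y_1}]\,(Ee^{Y_1})^{D-1}}{te^t}\le\frac{6\mu}{\epsilon}\,e^{2D\mu-D\epsilon/2}\le3a^2e^{-D\epsilon/4}.$$

Since $\epsilon\le2<d+2$, this implies (3). $\square$

*Proof of Claim 2.* For $v=(x,y)\in\mathbb R^{2d}$, let $h(v)\in\{0,1\}$ indicate whether $x$ and $y$ share a bin of a random grid. Put $r=\epsilon/(4d\alpha)$, and let $Q_u\subset\mathbb R^{2d}$ be the closed axis-parallel cube of side $r$ centered at $u$. For $s=\pm1$, define $g_{s,u}=\max_{v\in Q_u}sh(v)$, a Borel function of $u$ and the grid. Call $u$ *bad* if, for at least one sign, the average of $g_{s,u}$ over the $P$ grids exceeds its mean by at least $\epsilon/2$. By Theorem 1, each fixed $u$ is bad with probability at most $2e^{-P\epsilon^2/2}$.

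The function $h$ is constant on $Q_u$ unless a bin boundary meets one of the $2d$ coordinate intervals of $Q_u$. Each interval is met with probability at most $r\alpha$. Thus, for every $v\in Q_u$,

$$g_{s,u}\ge sh(v)\qquad\text{and}\qquad Eg_{s,u}\le sk(v)+2dr\alpha=sk(v)+\epsilon/2.$$

An error larger than $\epsilon$ at $v$ therefore makes every $u\in Q_v$ bad. The set $\mathcal M\times\mathcal M$ lies in an axis-parallel cube of side $\ell$, so all these cubes $Q_v$ lie in a fixed cube of side $\ell+r$. Fubini's theorem gives $qr^{2d}\le2(\ell+r)^{2d}e^{-P\epsilon^2/2}$, which is (4).

Now suppose $\alpha\ell\ge1$, and put $b=5dP\alpha\ell\ge5$. If $P\epsilon<1$, then $P\epsilon^2<1$ and the right side of (5) exceeds 1. Otherwise $1+4d\alpha\ell/\epsilon\le b$, so (4) gives $q\le b^{4(d+1)}e^{-P\epsilon^2/2}$. Then (5) follows from $q\le q^{1/(4(d+1))}$. $\square$
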